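# A Short Proof of the Regret Bound for Age-of-Information-Aware Uncertain Event Capture

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Mobile CrowdSensing (MCS), a platform may have to keep fresh copies of random events whose rates it does not know. Zhou, Xu, Xu, Xiao, and Wu designed the TS-DPP algorithm for this task and bounded its Bayesian regret by $\mathcal O(\sqrt{L^3T\log T})$, where $L$ is the episode length and $T$ is the horizon. We give a shorter proof. First, we view each episode as a sequence of coin tosses. Next, we apply Pinsker's inequality once to the whole episode and evaluate the resulting divergence with an exact identity for beta distributions. A telescoping sum then gives the bound $(N+1)\sqrt{L^3T\log_2(2T)}$ for $N$ event sources. The proof needs no Bellman operator, tail bound, or confidence set. It also removes the three auxiliary assumptions of the original analysis.**

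***Index Terms*—Crowdsensing, age of information, Thompson sampling, Bayesian regret.**

## I. Introduction

### A. Background and Motivation

An MCS platform sends workers to Points of Interest (PoIs) and measures the freshness of their reports by the Age of Information (AoI). When events occur at unknown rates, each visit both refreshes the platform's data and teaches it about a rate. The TS-DPP algorithm of Zhou *et al.* [1] learns the rates by Thompson Sampling (TS) and schedules visits by a Drift-Plus-Penalty (DPP) rule. Their main result [1, Theorem 2] is that its Bayesian regret, against the same rule run with the true rates, is $\mathcal O(\sqrt{L^3T\log T})$.

Their proof follows Jung and Tewari [2]. It splits each episode into slots with Bellman operators, estimates the sensitivity of the AoI distribution to the rates, and applies a concentration inequality for beta distributions. It also introduces constants $C,D$ and three assumptions:

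- **(A1)** The AoI of every event is at most $D$.
- **(A2)** Every PoI is selected at least once in any $C$ consecutive slots.
- **(A3)** $L\ge C+D$.

These assumptions do not follow from the model. An event's AoI reaches $L$ with positive probability, and the DPP rule can ignore a PoI altogether. We therefore seek a proof that is short and uses the model alone.

### B. Challenges

The first challenge is the dependence on $L$. Without (A1)–(A3), the penalty of an episode can be of order $L^2$. For $m$ episodes the target bound equals $L^2\sqrt{m\log T}$, so the analysis cannot lose any further power of $L$.

The second challenge is that nothing forces exploration. The posterior of a neglected PoI stays wide. Its estimation error must therefore be charged according to how much the PoI is observed.

### C. Solution and Contribution

We measure an episode by the relative growth of the posterior sample sizes. Little growth implies little regret, and the total growth is logarithmic in $T$. Our contributions are the following:

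- We prove the theorem of [1] from a coin representation and two short lemmas. Beyond elementary probability and calculus, only Pinsker's inequality is used without proof.
- We obtain an explicit bound for all $N$, $L$, $m$ and all beta priors, without (A1)–(A3).
- We show that the bound persists when the DPP rule is replaced by any other deterministic scheduling rule.

## II. System Model and Problem Formulation

### A. System Overview and AoI Models

We use the model of [1]. There are $N$ PoIs, also called *arms*, and $T=mL$ slots grouped into $m$ episodes. The system restarts in each episode, and $t=1,\dots,L$ indexes the slots within it. Let $\xi_i(t)\in\{0,1\}$ indicate an event at PoI $i$ in slot $t$. Given the rates $\theta\in(0,1)^N$, all indicators are independent, and $\xi_i(t)$ is Bernoulli$(\theta_i)$.

**Definition 1 (*AoI of Event*).** *Let $X_i(0)=0$. Set $X_i(t)=0$ if $\xi_i(t)=1$, and $X_i(t)=X_i(t-1)+1$ otherwise.*

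**Definition 2 (*Policy*).** *In slot $t$, the platform selects an arm $A_t$ and observes $X_{A_t}(t)$. The history is $\mathcal H_t=(A_1,X_{A_1}(1),\dots,A_t,X_{A_t}(t))$. A policy $\pi$ specifies $A_t$ as a function of $\mathcal H_{t-1}$.*

**Definition 3 (*AoI of Event Copy*).** *Let $Y_i(0)=0$. Set $Y_i(t)=X_i(t)$ if $A_t=i$, and $Y_i(t)=Y_i(t-1)+1$ otherwise.*

This is the timing used in the algorithm and the regret analysis of [1, Eqs. (9), (11), (35)].

### B. Problem Formulation

Given weights $\gamma_i\ge0$ that sum to one, define the episode penalty and its mean by

$$R=\sum_{t=1}^L\sum_{i=1}^N\gamma_iY_i(t),\qquad J(\theta,\pi)=\mathbb E_{\theta,\pi}[R]. \tag{1}$$

The penalty $R$ is a function of $\mathcal H_L$. Since $0\le Y_i(t)\le t$, it satisfies

$$0\le R\le M,\qquad\text{where } M=L(L+1)/2\le L^2. \tag{2}$$

Selecting arm $i$ costs $c_i$. The platform seeks a small penalty while spending at most $B$ per slot on average.

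## III. The TS-DPP Algorithm

This section recalls the algorithm of [1] and then describes its feedback in terms of coin tosses.

### A. Belief-DPP Bandit Policy

In slot $t$, let $\tau_i$ be the last earlier slot of the episode in which arm $i$ was selected, with $\tau_i=0$ if there is none. For a parameter $\theta$, the belief state and the virtual queue are

$$X_i^b(t)=\tfrac{1-\theta_i}{\theta_i}+(1-\theta_i)^{t-\tau_i}\Big(X_i(\tau_i)-\tfrac{1-\theta_i}{\theta_i}\Big),$$

$$Z(1)=0,\qquad Z(t+1)=\max\{0,\,Z(t)+c_{A_t}-B\}.$$

Given a tuning parameter $V>0$, the belief-DPP policy $\pi_\theta$ selects

$$A_t\in\arg\min_i\big\{V\gamma_i\big(X_i^b(t)-Y_i(t-1)-1\big)+Z(t)c_i\big\}, \tag{3}$$

with a fixed rule for ties. For each $\theta$, this is a policy in the sense of Definition 2.

### B. Thompson Sampling

The true parameter $\theta^*$ is drawn from a known prior $Q^1=\prod_i \mathrm{Beta}(\alpha_i^1,\beta_i^1)$. In episode $l$, TS-DPP draws $\theta^l$ from $Q^l=\prod_i\mathrm{Beta}(\alpha_i^l,\beta_i^l)$ and runs $\pi^l=\pi_{\theta^l}$.

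After the episode, it forms $Q^{l+1}$ as in [1, Eq. (14)]. Each selection of arm $i$, made in slot $t$, adds to $(\alpha_i^l,\beta_i^l)$ the pair

$$\begin{cases}(1,\;X_i(t)) & \text{if } X_i(t)<t-\tau_i,\\ (0,\;t-\tau_i) & \text{otherwise.}\end{cases} \tag{4}$$

We call $n_i^l=\alpha_i^l+\beta_i^l$ the *sample size* of arm $i$. We write $\mathcal F_l$ for the draws and histories of all episodes before $l$.

### C. Feedback as Coin Tosses

**Definition 4 (*Scan*).** *When arm $i$ is selected in slot $t$, its scan reads $\xi_i(t),\xi_i(t-1),\dots,\xi_i(\tau_i+1)$ in this order. It ends after the first $1$, or when the list is exhausted. Each value read is a toss of coin $i$.*

Let $k_i\le L$ be the number of tosses of coin $i$ in an episode, and let $k_i^l$ be its value in episode $l$.

**Theorem 1. (*Coin Representation and Posterior Update*)**

*(i) Fix $\theta$ and a policy. The history $\mathcal H_L$ and the sequence of tosses determine each other. The earlier tosses determine which coin, if any, is tossed next. Given them, a toss of coin $i$ is Bernoulli$(\theta_i)$.*

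*(ii) Under TS-DPP, $n_i^{l+1}=n_i^l+k_i^l$. Given $\mathcal F_l$, the parameters $\theta^*$ and $\theta^l$ are independent, and each has law $Q^l$.*

*Proof.* See the Appendix. □

**Remark 1.** The conjugacy in part (ii) is due to [1, Theorem 1]. Scans reduce it to the usual beta–Bernoulli update.

## IV. Theoretical Analysis

As in [1, Eq. (18)], the benchmark is the oracle $\pi^*=\pi_{\theta^*}$, which knows the rates but not the hidden states. The Bayesian regret is

$$BR(T)=\mathbb E\sum_{l=1}^m\big[J(\theta^*,\pi^l)-J(\theta^*,\pi^*)\big]. \tag{5}$$

**Theorem 2. (*Bayesian Regret Bound*)** *For all $N,L,m\ge1$ and all $\alpha_i^1,\beta_i^1>0$, TS-DPP satisfies*

$$BR(T)\le (N+1)M\sqrt{m\log_2(2T)}\le (N+1)\sqrt{L^3T\log_2(2T)}. \tag{6}$$

*In particular, $BR(T)=\mathcal O(\sqrt{L^3T\log T})$.*

*Proof.* See the Appendix. □

**Remark 2.** Theorem 2 contains the result of [1]. The constant hidden there grows with $C$ and $D$. Since one arm is selected per slot, (A2) and (A3) force $N\le C$, so that constant absorbs our factor $N+1$.

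**Remark 3.** The proof does not use the form of Eq. (3) or of $R$. The first inequality in Eq. (6) holds for every measurable map $\theta\mapsto\pi_\theta$ and every penalty that is a function of $\mathcal H_L$ with values in an interval $[0,M]$. For example, [1] treats the penalty per slot as at most $C+D$. With that cap we may take $M=(C+D)L$, and the bound becomes $(N+1)(C+D)\sqrt{LT\log_2(2T)}$.

## V. Related Work

Three lines of research bear on our argument.

**Posterior Sampling in Episodic Problems.** The closest work is [1], to which the model, the algorithm, and the regret rate are due. Exchanging the true and sampled parameters, as in Eq. (10) below, comes from Russo and Van Roy [3] and Osband *et al.* [4]. Jung and Tewari [2] applied this exchange to general policy maps in restless bandits, together with a Bellman decomposition and confidence sets. Tang *et al.* [5] compared the laws of whole trajectories, as we do, but controlled their distance through likelihood confidence sets. Goo and Hong [6] recently obtained minimax rates for fully observed Markov decision processes, using confidence sets and a Bellman variance argument.

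**Analyses without Confidence Sets.** Russo and Van Roy [7] analyzed Thompson sampling through the Pinsker and Cauchy–Schwarz inequalities. For linear bandits, Kalkanlı and Özgür [8] and Hamidi and Bayati [9] combined Cauchy–Schwarz with a logarithmic potential. Our last step follows their pattern.

**Change of Measure and Sample Counts.** Expressing a divergence through expected sample counts and then applying Pinsker's inequality is the lower-bound technique of Auer *et al.* [10]; see also [11, Ch. 15]. Ending an episode when a count doubles is an algorithmic device of Jaksch *et al.* [12], which we use only in the analysis. Lemma 2 is the two-category case of the known formula for the expected pairwise divergence under a Dirichlet law [13]. Our contribution is to combine these tools, through scans and Lemma 1, into a direct proof for TS-DPP.

## VI. Conclusion

We have proved the $\mathcal O(\sqrt{L^3T\log T})$ Bayesian regret bound for TS-DPP with an explicit constant and without assumptions (A1)–(A3). One use of Pinsker's inequality replaces the Bellman decomposition and the sensitivity estimates. An exact expectation replaces the concentration argument, and a telescoping sum replaces the assumption that every PoI is visited regularly.

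## Appendix

**Proof of Theorem 1:** (i) A scan that reads $s$ zeros and then a one corresponds to the feedback $X_i(t)=s<t-\tau_i$. A scan that reads only zeros corresponds to $X_i(t)=X_i(\tau_i)+t-\tau_i\ge t-\tau_i$. Thus, given $\mathcal H_{t-1}$, the scan and the feedback determine each other.

By induction on $t$, the tosses and the history determine each other, and the earlier tosses determine which indicator, if any, is read next. Different scans of an arm cover disjoint slots, so this indicator has not been read before. By independence, its conditional law is Bernoulli$(\theta_i)$, where $i$ is its arm.

(ii) Suppose coin $i$ shows $a_i$ ones and $b_i$ zeros in episode $l$. The two cases above show that Eq. (4) adds $(a_i,b_i)$ in total. Hence $n_i^{l+1}=n_i^l+k_i^l$.

Assume that $\theta^*$ has law $Q^l$ given $\mathcal F_l$, which is true for $l=1$. The draw $\theta^l$ uses fresh randomness, so it is a conditionally independent copy of $\theta^*$. By (i), the likelihood of the episode under $\pi^l$ is $\prod_i\theta_i^{a_i}(1-\theta_i)^{b_i}$. By Bayes' rule, $\theta^*$ has law $Q^{l+1}$ given $\mathcal F_{l+1}$, which completes the induction. □

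**Proof of Theorem 2:** We first compare one policy under two parameters, then average over the posterior, and finally sum over episodes. Write

$$d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

We use Pinsker's inequality [11, Ch. 14] in the following form. If $P,P'$ are laws on a finite set and $f$ takes values in $[0,M]$, then

$$\mathbb E_Pf-\mathbb E_{P'}f\le M\sqrt{\mathrm{KL}(P\|P')/2},\qquad \mathrm{KL}(P\|P')=\mathbb E_P\ln\frac{P}{P'}. \tag{7}$$

**Lemma 1 (*One-Episode Comparison*).** *Fix a policy $\pi$, parameters $\theta,\theta'\in(0,1)^N$, and numbers $n_1,\dots,n_N>0$. Let*

$$\Delta=\sum_i n_i\,d(\theta_i,\theta_i'),\qquad W=\sum_i\min\Big\{1,\frac{k_i}{n_i}\Big\},\qquad w=\mathbb E_{\theta,\pi}[W].$$

*Then*

$$J(\theta,\pi)-J(\theta',\pi)\le M\sqrt{(2+\Delta)\,w}. \tag{8}$$

*Proof.* Abort the episode just before any toss that would take the count of some coin $i$ above $n_i$. An abort implies $k_i>n_i$ in the full episode, and hence $W\ge1$. Under $\theta$, its probability is therefore at most $\min\{1,w\}\le\sqrt w$.

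Let $P$ and $P'$ be the laws, under $\theta$ and $\theta'$, of the sequence of tosses made until the episode ends or is aborted. By Theorem 1(i), $\ln(P/P')$ is a sum with one term per toss. Given the earlier tosses, the term for a toss of coin $i$ has $P$-mean $d(\theta_i,\theta_i')$. Coin $i$ is tossed at most $\min\{k_i,n_i\}\le n_iW$ times, so

$$\mathrm{KL}(P\|P')\le\sum_i n_iw\,d(\theta_i,\theta_i')=w\Delta.$$

Let $f=0$ if the episode is aborted, and $f=R$ otherwise. By Theorem 1(i), $f$ is a function of the tosses made. Also, $f\le R\le f+M\cdot\mathbb I(\text{abort})$. Hence Eq. (7) gives

$$J(\theta,\pi)-J(\theta',\pi)\le M\sqrt w+\mathbb E_Pf-\mathbb E_{P'}f\le M\sqrt w\,\big(1+\sqrt{\Delta/2}\big).$$

Eq. (8) follows from $(1+x)^2\le2+2x^2$. □

**Lemma 2 (*Divergence of Two Beta Draws*).** *If $p,q$ are independent with law $\mathrm{Beta}(\alpha,\beta)$, then*

$$\mathbb E\,d(p,q)=\frac1{\alpha+\beta}. \tag{9}$$

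*Proof.* Let $g(x)=\ln\frac{x}{1-x}$, which is integrable under every beta law. Since $d(p,q)+d(q,p)=(p-q)(g(p)-g(q))$, symmetry and independence give

$$\mathbb E\,d(p,q)=\mathbb E\Big[\Big(p-\frac{\alpha}{\alpha+\beta}\Big)g(p)\Big].$$

Let $\rho$ be the beta density, and put $h(x)=x(1-x)\rho(x)\propto x^\alpha(1-x)^\beta$. Then $h'(x)=(\alpha-(\alpha+\beta)x)\rho(x)$ and $hg'=\rho$. Moreover, $hg$ tends to zero at both endpoints. Integration by parts yields

$$(\alpha+\beta)\,\mathbb E\,d(p,q)=-\int_0^1h'g=\int_0^1hg'=1.\qquad\square$$

We now bound the regret. By Theorem 1(ii), $\theta^*$ and $\theta^l$ have the same law, so $\mathbb E\,J(\theta^*,\pi^*)=\mathbb E\,J(\theta^l,\pi^l)$. Therefore

$$BR(T)=\mathbb E\sum_{l=1}^m\big[J(\theta^*,\pi^l)-J(\theta^l,\pi^l)\big]. \tag{10}$$

Condition on $(\mathcal F_l,\theta^*,\theta^l)$ and apply Lemma 1 with $\pi=\pi^l$, $\theta=\theta^*$, $\theta'=\theta^l$, and $n_i=n_i^l$. Denote its three quantities by $\Delta_l$, $W_l$, and $w_l$. Episode $l$ is a run of $\pi^l$ under $\theta^*$, so $\mathbb E\,w_l=\mathbb E\,W_l$, where $W_l=\sum_i\min\{1,k_i^l/n_i^l\}$. Theorem 1(ii) and Lemma 2 give $\mathbb E[\Delta_l\mid\mathcal F_l]=N$. By the Cauchy–Schwarz inequality,

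$$BR(T)\le M\,\mathbb E\sum_{l=1}^m\sqrt{(2+\Delta_l)\,w_l}\le M\sqrt{m(N+2)}\,\sqrt{\mathbb E\sum_{l=1}^mW_l}. \tag{11}$$

It remains to bound $\sum_lW_l$. Fix an arm $i$. The first episode in which coin $i$ is tossed, if there is one, contributes at most $1$ and leaves a sample size of at least $n_i^1+1$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$, each later episode contributes at most $\log_2(n_i^{l+1}/n_i^l)$. These terms telescope, and the final sample size is at most $n_i^1+T$. Thus, on every sample path,

$$\sum_{l=1}^m\min\Big\{1,\frac{k_i^l}{n_i^l}\Big\}\le1+\log_2\frac{n_i^1+T}{n_i^1+1}\le\log_2(2T). \tag{12}$$

Summing over arms gives $\sum_lW_l\le N\log_2(2T)$. Substituting this into Eq. (11) and using $N(N+2)\le(N+1)^2$ proves the first inequality in Eq. (6). The second follows from $M\sqrt m\le L^2\sqrt m=\sqrt{L^3T}$. □
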